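# Neural Nets with Division and Bitwise AND at Unbounded Precision

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Balcázar, Gavaldà, Siegelmann and Sontag showed that recurrent nets with division and bitwise AND have the power of parallel machines, provided that their states obey an exponential precision bound. We determine what the same nets compute without that bound. With rational weights, time $t+O(1)$ on a net is exactly Turing time bounded by a tower of twos of height $t/2+O(1)$. With computable weights, the nets accept exactly the $\Delta^0_3$ sets, and their running time corresponds to the number of queries made to the second jump. Finally, the single irrational weight $\sum_{n\ge1}(2^{-2^n}+2^{-3^n})$ suffices to decide the halting problem in real time. As a consequence, it is undecidable whether a variable-free expression built from this number and the rationals with $+$, $-$, $\times$ and AND equals zero.

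## 1 Introduction

A recurrent neural net has a fixed number of processors, so all of its memory lies in the digits of their states. For the linear saturated nets of Siegelmann and Sontag only a few of these digits matter: in $t$ steps, the first $O(t)$ of them determine the output [13]. Balcázar, Gavaldà, Siegelmann and Sontag [2] introduced a stronger model, whose neurons may compute rational functions and the bitwise AND of binary expansions. They proved that its time is polynomially related to that of Vector Machines [12], so that polynomial time gives PSPACE.

This characterization has a side condition. In a computation of $t$ steps, the binary expansion of every state must end after $2^{O(t)}$ digits. The condition looks harmless. Without AND, exponential precision always suffices for rational weights [5], and the AND of two finite expansions is no longer than they are. However, a quotient usually has an infinite expansion, and AND is perfectly well defined on it. We ask what the nets of [2] compute when they are allowed to run by their own equations, with no condition on the states.

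For rational weights, division turns a denominator of $k$ bits into a period of up to $2^k$ bits, and AND can turn that period into a denominator. We prove that the two operations can be made to gain one exponential every two steps, and cannot do better. Time $t(n)+O(1)$ on these nets equals Turing time bounded by a tower of height $t(n)/2+O(1)$. The precision bound of [2] is therefore necessary, and the model has no linear speedup.

The closest results concern unit-cost integer machines. Continuing work of Simon [14], Brand [3] showed that polynomial time with division, Boolean operations and unrestricted shifts equals Turing time bounded by towers of polynomial height. There the tower comes from the shift $x\cdot2^y$, which is given as an instruction. Our nets have no such instruction. We derive exponentiation from an identity between periodic expansions, and we determine the height of the tower up to an additive constant.

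We then turn to computable weights. Arbitrary real weights can store any set [2, Theorem 6], and the power of analog nets beyond Turing machines is usually explained by the information contained in the weights. In particular, weights with polynomial-time computable digits lie at the bottom of the Kolmogorov hierarchy of [1, 2], where they give only P. Gavaldà and Siegelmann [5] showed that such weights yield arbitrarily complex recursive sets once multiplication and exact zero tests are available. Arithmetic and tests cannot go further: finitely many computable reals generate a field in which equality, and hence order, is decidable. (See [11] for the strength of exact tests on real inputs.)

With AND, this explanation no longer applies. We prove that computable weights give exactly the $\Delta^0_3$ sets, two Turing jumps above the recursive ones. Moreover, time $O(t)$ corresponds exactly to $O(t)$ queries to the second jump, while queries to the halting problem are free. One weight with polynomial-time computable digits is enough.

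That weight is built from an enumeration of Turing machines, and one might suspect that only numbers designed for the purpose have this effect. Our last result shows otherwise. Every recursively enumerable set is decided, a constant number of steps after the end of the input, by a net whose only irrational weight is

$$\kappa=\sum_{n\ge1}\left(2^{-2^n}+2^{-3^n}\right).$$

The proof uses the discovery of Hieronymi and Schulz [6] that the leading binary digits of the powers of 3 contain arbitrary finite patterns. They deduced that the first-order theory of $(\mathbb N,+,2^{\mathbb N},3^{\mathbb N})$ is undecidable; see [7, 16] for recent extensions. Those results concern quantified sentences, whereas a net has no quantifiers and, in our case, makes only a constant number of operations. We show that products and borrows of infinite expansions implement enough logic to inspect all the patterns at once.

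## 2 Preliminaries

### 2.1 Structural Complexity

Languages are subsets of $\{0,1\}^+$. We write $n$ for the length of the input $w$, and $\langle w\rangle$ for the integer whose binary representation is $1w$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$.

A function on the natural numbers is *elementary* if it is computable in time bounded by a fixed iterate of the exponential. We use the following theorem of Mazzanti.

**Fact 2.1** ([9]) Every elementary function is obtained by composition from constants, projections, and the functions $x+y$, $\max(x-y,0)$, $xy$, $\lfloor x/y\rfloor$ and $x^y$.

For recursion theory we follow [15]. In a standard numbering of Turing machines, $W_{e,s}$ is the set of $x<s$ on which machine $e$ halts within $s$ steps, and $W_e=\bigcup_sW_{e,s}$. The halting problem is denoted $K$. The set $\mathrm{FIN}=\{e\mid W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete, and the $\Delta^0_3$ sets are those decidable with oracle FIN.

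### 2.2 Neural Networks

Let $\sigma(x)=\max\{\min\{x,1\},0\}$. As in [2], binary expansions never end in an infinite sequence of ones; in particular $1=1.000\ldots$ For $x,y\in[0,1]$, the number $x\wedge y$ is the digit by digit AND of their expansions.

**Definition 2.2** An *extended net* consists of $N$ neurons with states in $[0,1]$, all zero at time 1. Each is an *arithmetic neuron* or an *AND neuron*, updated respectively by

$$x_i^+=\sigma\big(P_i(x,D,V)/Q_i(x,D,V)\big)\qquad\text{or}\qquad x_i^+=x_{j_1}\wedge\dots\wedge x_{j_k}.$$

Here $P_i,Q_i$ are polynomials, whose coefficients are the *weights*. The denominators must not vanish during any computation. □

These are the nets of [2, Appendix 7] without the precision bound, and we keep their conventions. At times $1,\dots,n$ the data line $D$ carries the input and the validation line $V$ is 1; afterwards both are 0. The net answers on one output neuron, at the time marked by a pulse on another. The zero state is an equilibrium under zero input. By *real time* we mean time $n+O(1)$.

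It is convenient to describe nets by *register programs*. Such a program has finitely many registers holding reals. It can load constants, add, subtract, multiply, divide by a nonzero number, AND two numbers of $[0,1]$, branch on $x>0$, and accept or reject. Its irrational constants lie in $[0,1]$. It starts with $\langle w\rangle$ and $2^{n+2}$ in two registers.

**Lemma 2.3** Every register program is simulated by an extended net that starts the program at time $n+O(1)$ and spends $O(1)$ steps per instruction. The irrational weights of the net are the irrational constants of the program. The program may also load the current state of a neuron of a subnet with rational weights that runs alongside it.

The proof is routine and is given in Appendix 5. We will often select digits with the rational masks

$$\mu(r,l)=\sum_{i\ge0}2^{-(r+il)}=\frac{2^l}{2^r(2^l-1)}\qquad(r\ge1,\ l\ge2).$$

## 3 Nonelementary Time

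In this section all weights are rational. The starting point is the familiar expansion $1/81=0.012345679\ldots$, whose digits count. In base $B$, the digits of $1/(B-1)^2$ take about $B/2$ places to reach half of the base, and one AND detects where this happens.

**Lemma 3.1** Let $B\ge4$ be a power of two, and put

$$x_j=\frac{1+j(B-1)}{(B-1)^2},\qquad m=\frac{B}{2(B-1)}.$$

Then $x_0\wedge m\neq0$, and for all integers $0\le j\le B/2$,

$$B^{\,j}=\frac{x_j\wedge m}{x_0\wedge m}.$$

*Proof.* We have $B^j\equiv1+j(B-1)\pmod{(B-1)^2}$, and $x_j<1$ because $j\le B-2$. So $x_j$ is the fractional part of $B^jx_0$. Cut all expansions into blocks of $\log_2B$ bits. Then $x_j$ is $x_0$ with its first $j$ blocks deleted, and $m$ has a one exactly at the first bit of each block.

For $j<B/2$,

$$x_j\le\frac12-\frac1{2(B-1)}+\frac1{(B-1)^2}<\frac12,$$

whereas $x_{B/2}=x_0+m>1/2$. Hence the first $B/2$ blocks of $x_0\wedge m$ are zero and the next one is not. Deleting $j\le B/2$ of these zero blocks multiplies the number by $B^j$, and the result is $x_j\wedge m$. ∎

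For instance, with $B=4$ we get $\frac19\wedge\frac23=\frac2{63}$ and $\frac79\wedge\frac23=\frac{32}{63}$, whose ratio is $4^2$.

A *scale* for some natural numbers is a power of two $B\ge4$ that is at least twice each of them. Thus a register program starts with a scale for $\langle w\rangle$.

**Lemma 3.2** Let $f$ be elementary. Given its arguments and a scale for them, a register program with rational constants computes in $O(1)$ instructions the value of $f$ and a scale for both the arguments and the value.

*Proof.* It suffices to treat the functions of Fact 2.1. Let $B$ be a scale for $x,y$. Compute $C=B^{B/2}$ by Lemma 3.1. Each of the five values is at most $C/4$, so $C$ is the new scale. Sum, truncated difference and product are immediate.

For a real $0\le z<B$ we have

$$\lfloor z\rfloor=B\cdot\big((z/B)\wedge(1-1/B)\big),$$

and the same holds with any larger power of two in place of $B$. This gives integer division and remainder.

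Finally, compute $C^y$ by Lemma 3.1 in base $C$. Since $x^y\le C/4<C-x$, we have $x^y=C^y\bmod(C-x)$, a standard device (compare [4]). The power of two $C\cdot C^y$ is large enough to take this remainder. ∎

In particular, a net can find the result of $s$ steps of a Turing machine in constant time, once it has $s$ and a scale. Its power therefore depends only on how fast it can produce large numbers.

**Theorem 1** *Let $t(n)\ge n$ be any function. For a set $L$, these two conditions are equivalent:*

1. *an extended net with rational weights accepts $L$ in time $t(n)+O(1)$;*
2. *a deterministic Turing machine decides $L$ in time $\mathrm{tow}(\lfloor t(n)/2\rfloor+O(1))$.*

*Proof.* $2\Rightarrow1$. We build a clock that runs from the first step, while the input is being read. Let $h$ be a neuron that is 0 at times 1 and 2, and 1 afterwards. With the abbreviations $P=p+1-h$ and $Q=q+4(1-h)$, the clock is

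$$x^+=\sigma\!\left(\frac{P^2}{(Q-P)^2}\right),\qquad m^+=\sigma\!\left(\frac{Q}{2(Q-P)}\right),\qquad y^+=\sigma\!\left(\frac{P^2}{(Q-P)^2}+\frac{Q}{2(Q-P)}\right),$$

$$p^+=x\wedge m,\qquad q^+=y\wedge m,\qquad r^+=\sigma(P/Q).$$

Let $B_\tau$ be the value of $Q/P$ at time $\tau$. Then $B_1=B_2=4$. If $B_\tau\ge4$ is a power of two, then at time $\tau+1$ the neurons $x,y,m$ hold the numbers $x_0,x_{B/2},m$ of Lemma 3.1 for $B=B_\tau$. By induction no denominator vanishes, and

$$B_{\tau+2}=B_\tau^{B_\tau/2}\ge2^{B_\tau}.$$

So at each time $\tau\ge2$, the number $1/r$ is a power of two and is at least $\mathrm{tow}(\lfloor\tau/2\rfloor)$.

Let $\mathcal M$ decide $L$ in time $\mathrm{tow}(\lfloor t(n)/2\rfloor+c)$. Alongside the clock we run the following loop. Load $s=1/r$. Using the scale $2^{n+2}s$, evaluate the elementary function that tells whether $\mathcal M$ accepts $w$ within $s$ steps, rejects within $s$ steps, or does neither. In the first two cases, answer accordingly.

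The loop starts at time $n+O(1)$, each iteration takes $O(1)$ steps, and any iteration started after time $t(n)+2c$ answers.

$1\Rightarrow2$. For a rational $x\in[0,1]$, let $\mathrm{den}(x)$ be the number of bits of its reduced denominator. Let $\mathrm{len}(x)\ge1$ be the least total length of a preperiod and a period of its digits after the point. A preperiod of length $a$ and a period of length $b$ give the denominator $2^a(2^b-1)$. Conversely, long division by $q$ repeats a remainder within $q$ steps. Hence

$$\mathrm{den}(x)\le\mathrm{len}(x)\le2^{\mathrm{den}(x)}.$$

There is a constant $C\ge\max(N,2)$ such that an arithmetic neuron whose arguments have $\mathrm{den}\le s$ produces a value with $\mathrm{den}\le Cs$. An AND neuron whose arguments have $\mathrm{len}\le s$ produces a value with $\mathrm{len}\le s^N$: take the longest preperiod and the product of the periods.

Let $s_\tau$ be the maximum, at time $\tau$, of den over the arithmetic neurons and of len over the AND neurons. Every state at time $\tau$ has $\mathrm{den}\le s_\tau$ and $\mathrm{len}\le2^{s_\tau}$. Thus every state at time $\tau+1$, of either kind, has $\mathrm{den}\le\mathrm{len}\le2^{Cs_\tau}$. It follows that

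$$s_{\tau+2}\le\max\left(C2^{Cs_\tau},\,2^{NCs_\tau}\right)\le2^{C^2s_\tau}.$$

The numbers $S_\tau=2C^2s_\tau$ then satisfy $S_{\tau+2}\le2^{S_\tau}$, so $s_\tau\le\mathrm{tow}(\lfloor\tau/2\rfloor+O(1))$.

A Turing machine simulates step $\tau$ exactly in time $2^{O(s_\tau)}$, converting between fractions and periodic expansions as needed. Summing over $t(n)+O(1)$ steps gives the bound. ∎

Thus polynomial time on these nets is Turing time $\mathrm{tow}(n^{O(1)})$, and real time already contains all elementary sets. Since PSPACE is properly included in the elementary sets, Theorem 5 of [2] fails without its precision bound. By the time hierarchy theorem, even time $n+\log n$ is strictly stronger than real time.

## 4 Nonrecursive Classes

### 4.1 Computable weights and the second jump

If the weights are computable reals, so is every state. What may be noncomputable is the passage from a program that approximates a state to a program for its digits, since one must know whether the state is a dyadic rational. We show that this is the only obstacle to a simulation, and that a net can make full use of it.

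Define

$$\omega=\sum_{(e,s)\,:\,W_{e,s+1}\ne W_{e,s}}2^{-2^e(2s+1)}.$$

The exponents are distinct and omit infinitely many integers, so this is the binary expansion of $\omega$. Its first $m$ digits are computable in time polynomial in $m$.

**Theorem 2** *Let $t(n)\ge n$. For a set $L$, these three conditions are equivalent:*

1. *an extended net with computable weights accepts $L$ in time $O(t(n))$;*
2. *an extended net with weights in $\mathbb Q\cup\{\omega\}$ accepts $L$ in time $O(t(n))$;*
3. *a Turing machine with oracles $K$ and FIN decides $L$ with $O(t(n))$ queries to FIN, with no bound on its time or on its queries to $K$.*

*Without a time bound, extended nets with computable weights accept exactly the $\Delta^0_3$ sets.*

*Proof.* $2\Rightarrow1$ is trivial.

$1\Rightarrow3$. The machine keeps, for each neuron, a program for the binary expansion of its state. For an AND neuron the next program is obtained directly.

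For an arithmetic neuron, the denominator is nonzero, so we effectively obtain a program that approximates the next state $y$ to any given accuracy. For rational $r$, the statement $y=r$ is $\Pi^0_1$. The statement that $y$ is dyadic is therefore $\Sigma^0_2$, and one query to FIN settles it. If $y$ is not dyadic, its approximations determine all its digits. If it is, we find it by trying the dyadic rationals in turn with oracle $K$. Each step thus costs at most $N$ queries to FIN.

$3\Rightarrow2$. We first give a subroutine of $O(1)$ instructions. Given $e$ and a scale, it decides whether $W_e$ is finite, and in that case returns a power of two $S$ with $W_e\subseteq[0,S)$. Using Lemma 3.2, compute

$$y=\omega\wedge\mu(2^e,2^{e+1}).$$

The ones of $y$ mark the stages at which $W_e$ grows. If $y=0$, then $W_e$ is empty and we return $S=1$. Otherwise compute

$$z=y\wedge(1-y).$$

This is the usual way of isolating the last one of a machine word [8], here applied to an infinite expansion. If $y$ has infinitely many ones, then $1-y$ is its digitwise complement, and $z=0$. If the last one of $y$ is at position $m=2^e(2s+1)$, then $z=2^{-m}$ and $W_e=W_{e,s+1}$, so we return $S=1/z$. Multiplying the old scale by $S$ gives a scale that also covers $S$.

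Now let $\mathcal M$ be the oracle machine. For a configuration $\gamma$ of one of its computations, let $F(\gamma)$ be the first configuration from $\gamma$ on in which $\mathcal M$ halts or is about to query FIN. We compute $F$ as in Shoenfield's limit lemma [15].

Let $g(\gamma,s)$ be the configuration obtained by running $\mathcal M$ from $\gamma$ for $s$ steps, stopping early at a halt or at a query to FIN. In this run, $K$ is replaced by its part enumerated in $s$ steps. Then $g$ is elementary, and $g(\gamma,s)=F(\gamma)$ for all large $s$. There is an elementary function $e(\gamma)$ such that

$$W_{e(\gamma)}=\{s\mid g(\gamma,s)\ne g(\gamma,s+1)\}.$$

This set is finite. The subroutine returns a bound $S$ for it, and $F(\gamma)=g(\gamma,S)$.

By Lemma 3.2, computing $F(\gamma)$ takes $O(1)$ instructions. Answering the pending query to FIN takes one more call of the subroutine, and forming the next configuration is elementary. Hence a computation with $q$ queries to FIN is simulated in time $n+O(q+1)$.

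Neither simulation needs to know $t$, so the last assertion follows as well. ∎

In particular, FIN itself and every set decidable with oracle $K$ are accepted in real time.

### 4.2 A lacunary weight: the halting problem in real time

The digits of $\omega$ refer to Turing machines. Those of $\kappa$ only tell whether their position is a power of 2 or of 3.

**Theorem 3** *Every recursively enumerable set is accepted in real time by an extended net with weights in $\mathbb Q\cup\{\kappa\}$.*

Recall that the net must answer on all inputs, including those outside the set. The theorem follows from a statement that does not mention nets.

**Definition 4.1** An *expression* is a term without variables, built from rational numbers and $\kappa$ by $+$, $-$, $\times$ and $\wedge$, where $\wedge$ is only applied to values in $[0,1]$. □

**Theorem 4** *For every recursively enumerable set $L$ there are a term $E(\xi,\zeta)$ and rationals $\xi_w,\zeta_w$, with numerators and denominators elementary in $\langle w\rangle$, such that each $E(\xi_w,\zeta_w)$ is an expression and*

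$$w\in L\iff E(\xi_w,\zeta_w)\ne0.$$

*In particular, it is undecidable whether an expression equals zero.*

Theorem 3 follows by Lemmas 3.2 and 2.3: compute the two rationals, evaluate $E$, and test the result.

Theorem 4 is proved in Appendix 6. The idea is to store a relation in one real, with the tuple $(c_1,\dots,c_k)$ at digit number $2^{c_1}+\dots+2^{c_k}$. Multiplication then forms Cartesian products and AND forms intersections. The borrows of a subtraction eliminate an existential quantifier, but only over the smallest coordinate. We arrange the computations of a counter machine among the powers of 3 so that this limited quantifier is enough to verify them.

We do not know whether $\kappa$ can replace $\omega$ in Theorem 2. Nor do we know whether $\sum 2^{-2^n}$ alone, or an algebraic weight, yields a nonrecursive set.

## 5 Appendix: Simulation of Register Programs

We prove Lemma 2.3.

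**Registers.** A real is represented as $(a-b)/d$ by a triple $(a,b,d)\in[0,1]^3$ with $d>0$. Three neurons store $a$, $b$ and $1-d$, so the initial state represents 0. The operations are

$$\begin{aligned}
(a,b,d)+(a',b',d')&=\tfrac12\,(ad'+a'd,\ bd'+b'd,\ dd'),\\
(a,b,d)\cdot(a',b',d')&=\tfrac12\,(aa'+bb',\ ab'+a'b,\ dd'),\\
-(a,b,d)&=(b,a,d),\\
(a,b,d)^{-1}&=(da,\ db,\ (a-b)^2).
\end{aligned}$$

All entries remain in $[0,1]$, and the last one remains positive. Every rational constant has a rational triple. The state $x$ of a neuron is loaded as $(x,0,1)$.

A register with value in $[0,1]$ is copied to an auxiliary neuron by $\sigma((a-b)/d)$, after which an AND neuron can use it. These are the only divisions, and their denominators are never zero.

To branch, compute $y=\sigma(a-b)$ and then $2\big(\frac{1-y}2\wedge\frac12\big)$. The result is 0 if the register is positive and 1 otherwise.

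**Control.** Each instruction $I$ has its own auxiliary neurons and a chain of control neurons, along which a single 1 travels. The chain is long enough for the auxiliary neurons to settle. Let $c_I$ be its last neuron. A register neuron $r$ is updated by

$$r^+=\sigma\Big(r+\sum_Ic_I\,(f_I-r)\Big),$$

where the polynomial $f_I$ gives its value after $I$. The 1 then passes to the next chain, or to the output neurons. At a branch it is multiplied by the test bit or by its complement.

**Input.** The neurons

$$\ell^+=\sigma\big(\ell+V(1-\ell)/2\big),\qquad v^+=\sigma\big(v+D(1-\ell)/2\big)$$

end with $\ell=1-2^{-n}$ and $v=\sum_iw_i2^{-i}$. The control is started by the product of $1-V$ and a delayed copy of $V$. It first computes $\langle w\rangle=(1+v)/(1-\ell)$ and $2^{n+2}=4/(1-\ell)$.

**Constants and equilibrium.** Add a neuron $g^+=\sigma(g+V)$. Each irrational constant $\alpha$ is held by a neuron with update $\sigma(\alpha g)$. Multiply the numerators of all other arithmetic neurons, including those of the subnet, by $g+V-gV$. This factor is 1 throughout every computation, and it makes the zero state an equilibrium under zero input. ∎

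## 6 Appendix: The Lacunary Weight

This appendix proves Theorem 4. We first show how expressions manipulate infinite relations, then locate arbitrary patterns in the powers of 3, and finally combine the two.

### 6.1 Relations Stored in a Real

For a set $X$ of positive integers with infinite complement, let $[X]=\sum_{x\in X}2^{-x}$. Call $X$ *expressible* if $[X]$ is the value of an expression. We call the elements of $X$ *positions*. Positions will themselves be written in binary, and we say that the summand $2^c$ of a position is a one at *place* $c$.

Powers of 2 are even and powers of 3 are odd. Hence

$$\kappa_2=\kappa\wedge\tfrac13=\sum_{n\ge1}2^{-2^n},\qquad \kappa-\kappa_2=\sum_{n\ge1}2^{-3^n},$$

and both sets of powers are expressible. The order of 2 modulo $2^l-1$ is $l$, so for $c\ge1$ and $l\ge2$,

$$\lambda(c,l):=\kappa_2\wedge\mu(2^c,2^l-1)=\sum_{i\ge0}2^{-2^{c+il}}.\tag{1}$$

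The next lemma is an infinite version of the standard test for zero fields in a machine word [8].

**Lemma 6.1** Let $X$ be an infinite expressible set of even numbers, and let $Y$ be an expressible set disjoint from $X$. For $x\in X$, let $\mathrm{next}(x)$ be the following element of $X$. Then the set

$$X\triangleleft Y=\{x\in X\mid Y\text{ meets the interval }(x,\mathrm{next}(x))\}$$

is expressible.

*Proof.* After subtracting a rational, we may assume that $Y$ has no element below $\min X$. Then $[X]-[Y]=\sum_{x\in X}\delta_x$, where

$$\delta_x=2^{-x}-[\,Y\cap(x,\mathrm{next}(x))\,].$$

If $Y$ misses the interval, then $\delta_x=2^{-x}$. Otherwise $0<\delta_x<2^{-x}$ and $\delta_x$ is a multiple of $2^{1-\mathrm{next}(x)}$, so its ones lie strictly between $x$ and $\mathrm{next}(x)$.

Thus the $\delta_x$ occupy disjoint blocks $[x,\mathrm{next}(x))$. Each block has length at least two and so contains a zero. Together the blocks form the binary expansion of $[X]-[Y]$. Therefore

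$$[X\triangleleft Y]=[X]-\big([X]\wedge([X]-[Y])\big).\qquad∎$$

Fix $M\ge3$ variables $z_1,\dots,z_M$ ranging over $\mathbb N$. The *place* of $z_i$ is $Mz_i+i$. An assignment to a nonempty set $S$ of variables has the *position*

$$\sum_{z_i\in S}2^{Mz_i+i}.$$

This number is even. It determines both $S$ and the assignment, because different variables have different places modulo $M$.

We identify a relation on $S$ with its set of positions. The full relation $X_S$ is expressible, since

$$[X_S]=\prod_{z_i\in S}\lambda(i,M).$$

**Lemma 6.2**

(a) Expressible relations are closed under Boolean operations and under the addition of a dummy variable.

(b) If $R$ is an expressible relation on $S$, with $z_i\in S$, $i<M$ and $z_{i+1}\notin S$, then renaming $z_i$ to $z_{i+1}$ gives an expressible relation.

(c) For $i\ne j$ and each integer $d$, the relations $z_j=z_i+d$, $z_i<z_j$ and $z_i\le z_j$ are expressible.

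(d) Let $R$ be an expressible relation on $S$, and let $\emptyset\ne S'\subseteq S$. Suppose that, in each tuple of $R$, all variables outside $S'$ have lower places than all variables in $S'$. Then the projection of $R$ to $S'$ is expressible.

*Proof.* (a) Intersection is $\wedge$, and the complement is given by $[X_S]-[R]$. Adding $z_i$ is multiplication by $\lambda(i,M)$, in which each position arises only once.

(b) The product $[R]\cdot\lambda(i,M)$ is the sum of $2^{-(p+2^c)}$ over all $p\in R$ and all possible places $c$ of $z_i$.

If $c$ is the place of $z_i$ in $p$, then $p+2^c$ is the position of the renamed tuple. It has $|S|$ ones and arises exactly once. Otherwise $p+2^c$ has $|S|+1$ ones. Exactly two of their places are congruent to $i$ modulo $M$, so it arises at most twice.

All these positions are even. A coefficient 2 therefore moves a one to the preceding odd position and causes no further carry. An AND with the full relation on the new variables keeps exactly the renamed tuples.

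(c) The number $2\big(\lambda(j,M)-\lambda(j+1,M)\big)$ has its ones at the positions in

$$\bigcup_{z\ge0}\,[\,2^{Mz+j},\,2^{Mz+j+1}).$$

Its AND with $[X_{\{z_i,z_j\}}]$ expresses that $z_i$ has a lower place than $z_j$. Writing $R_d$ for the relation $z_i+d\le z_j$, this is $R_0$ if $i<j$, and $R_1$ if $i>j$.

Suppose that $R_d$ is expressible, where $d$ is at least this initial value. Two consecutive positions of $R_d$ are separated by a power of 2 exactly when they have different values of $z_j$. So $R_d\triangleleft\{2^n\mid n\ge1\}$ consists of the last tuple for each value of $z_j$, and is the relation $z_j=z_i+d$. Removing it from $R_d$ gives $R_{d+1}$.

By induction, and by exchanging $i$ and $j$, we obtain all the equalities. The order relations follow by (a).

(d) It suffices to eliminate one variable at a time. By (a) and (c), split $R$ according to which variable has the lowest place, and treat each part separately. So assume that it is always $z_i$, and let $X=X_{S\setminus\{z_i\}}$.

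An element of $R$ has the form $p+2^c$, with $p\in X$ and $c$ below all places of $p$. Every integer in $(p,p+2^c]$ has more ones than $p$, so none of them is in $X$. Hence $X\triangleleft R$ is the projection that removes $z_i$. Continue in each part until only $S'$ remains, and take the union. ∎

### 6.2 Patterns in the Powers of Three

The following lemma adapts Lemmas 2.2 and 3.4 of Hieronymi and Schulz [6], and the nested interval argument is theirs. They prescribe the place of the second one of selected powers. We need to prescribe a whole block of digits, and to confine the leading place to a residue class.

We use Kronecker's theorem in this form: for any $l\ge1$, the numbers $2^{ls}/3^v$, with $s$ and $v$ above any given bound, are dense in $(0,\infty)$.

For $x\in(3,4)$, call an integer $v$ a *hit* of $x$ if

$$3^vx=2^{Ms}+\theta\quad\text{for some integer }s\ge1\text{ and some }\theta\in[0,1].$$

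We call $\theta$ its *offset*. Since $M\ge3$, all hits are positive.

**Lemma 6.3** Let $J_1,\dots,J_r$ be nonempty open subintervals of $(0,1)$. There is a nonempty open interval $I\subseteq(3,4)$ such that every $x\in I$ has at least $r$ hits, and the first $r$ have their offsets in $J_1,\dots,J_r$, respectively.

*Proof.* Let $H_v$ be the set of $x\in(3,4)$ having $v$ as a hit. For a given $v$, at most one $s$ is possible. So $H_v$ is empty or is the intersection of $(3,4)$ with a closed interval of length $3^{-v}$.

We construct open intervals $I_0\supseteq I_1\supseteq\dots\supseteq I_r$ and integers $0=v_0<v_1<\dots<v_r$ such that:

1. for each $x\in I_i$, the hits up to $v_i$ are exactly $v_1,\dots,v_i$, with offsets in $J_1,\dots,J_i$;
2. the set $Z_i=I_i\setminus\bigcup_{v>v_i}H_v$ has positive measure.

The interval $I_0=(3,4)$ qualifies because $\sum_{v\ge1}3^{-v}=1/2$.

Given $I_i$, choose $d\ge1$ with $3^{-d}<|J_{i+1}|$, and two points $y<y'$ of $Z_i$ with $y'-y<3^{-d}$. By density, some $H_v$ with $v>v_i$ meets $(y,y')$. Let $v=v_{i+1}$ be the least such index.

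The interval $H_v$ contains neither $y$ nor $y'$, so it lies between them. It is thus a whole interval $3^{-v}[2^{Ms},2^{Ms}+1]$. Its length shows that $v>d$, and its left endpoint shows that $2^{Ms}>3^v>3^d$. Put

$$I_{i+1}=3^{-v}\,(2^{Ms}+J_{i+1}).$$

Condition 1 follows from the minimality of $v$.

For condition 2, suppose that some $x\in I_{i+1}$ has a hit $v+l$ with $1\le l\le d$, say $3^{v+l}x\in[2^{Ms'},2^{Ms'}+1]$. Then $s'\ge s$ and

$$|3^l2^{Ms}-2^{Ms'}|\le3^l<2^{Ms}.$$

This is impossible, since the left side is a nonzero multiple of $2^{Ms}$. So the later sets $H_{v'}$ cover a part of $I_{i+1}$ of measure at most

$$\sum_{l>d}3^{-v-l}<3^{-v-d}<|I_{i+1}|.$$

Finally take $I=I_r$. ∎

### 6.3 Proof of Theorem 4

Let $L$ be recursively enumerable, and let $\pi_w$ be the $\langle w\rangle$-th prime. Take a counter machine [10] with $k\ge2$ counters and configurations $(c_0,\dots,c_k)\in\mathbb N^{k+1}$, where $c_0$ is the state, with these properties:

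- its *start configurations* are those of the form $(0,x,x,0,\dots,0)$;
- it never changes counter 1;
- from a start configuration, it reaches the halting state if and only if $x\in\{\pi_w\mid w\in L\}$.

Let $M=2k+5$, and name the variables $z_1,\dots,z_M$, in this order,

$$u,\ a,\ a',\ b_0,\ b_0',\ \dots,\ b_k,\ b_k'.$$

The places of $u$, $a$ and $b_j$ are thus $Mu+1$, $Ma+2$ and $Mb_j+2j+4$. Write $b=(b_0,\dots,b_k)$, and similarly $b'$.

**Cells.** Let $\mathrm{Cell}(u,a,b)$ mean that $a>u>b_j$ for all $j$, and that the $k+3$ leading ones of some power of 3 are at the places of these variables.

At most one power of 3 has a given leading place, so $a$ determines $u$ and $b$. We then call $a$ a *cell*, with *base* $u$ and with the *configuration* given by

$$c_j=u-b_j-1\qquad(0\le j\le k).$$

The relation Cell is expressible. To see this, let $X$ be the disjoint union of the sets $X_S$ with $|S|=k+3$. Let $p$ be the position of a tuple $(u,a,b)$ with $a>u>b_j$ for all $j$. Its lowest place $c$ belongs to some $b_j$. Then $p+2^c\in X$, as it is obtained by renaming $b_j$ to $b_j'$. The integers strictly between $p$ and $p+2^c$ have more than $k+3$ ones, so $\mathrm{next}(p)=p+2^c$.

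The tuple satisfies Cell exactly when a power of 3 lies in $(p,p+2^c)$; the value $p$ is excluded by parity. Hence Cell is the intersection of $X\triangleleft\{3^n\mid n\ge1\}$ with the order conditions. By Lemma 6.2(b), $\mathrm{Cell}(u,a',b')$ is expressible too.

**Verifying computations.** Let $\mathrm{Start}(u,b)$ say that the configuration given by $(u,b)$ is a start configuration. Let $\mathrm{Halt}(u,b')$ say that the one given by $(u,b')$ is halting. Let $\mathrm{Step}(u,b',b)$ say that the machine moves in one step from the configuration of $(u,b')$ to that of $(u,b)$. All three are Boolean combinations of relations $z_j=z_i+d$.

Define

$$\begin{aligned}
\mathrm{Just}(a)\iff{}&\exists u,b\ \big[\mathrm{Cell}(u,a,b)\ \&\ \mathrm{Start}(u,b)\big]\ \text{ or}\\
&\exists u,a',b,b'\ \big[\mathrm{Cell}(u,a,b)\ \&\ \mathrm{Cell}(u,a',b')\ \&\ a'<a\ \&\ \mathrm{Step}(u,b',b)\big],\\[1mm]
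\mathrm{Bad}(a')\iff{}&\exists u,a,b,b'\ \big[\mathrm{Cell}(u,a,b)\ \&\ \mathrm{Cell}(u,a',b')\ \&\ a\le a'\ \&\ \neg\mathrm{Just}(a)\big],\\[1mm]
T(u,a',b')\iff{}&\mathrm{Cell}(u,a',b')\ \&\ \mathrm{Halt}(u,b')\ \&\ \neg\mathrm{Bad}(a').
\end{aligned}$$

In each bracket, every quantified variable has a lower place than the free one. This includes the case $a=a'$ in Bad, since $Ma+2<Ma+3$. By Lemma 6.2, $T$ is expressible. Note that $T$ does not depend on $w$.

**Lemma 6.4** A word $w$ is in $L$ if and only if $T$ contains a tuple with $u\equiv0$ and $b_1'\equiv-1$ modulo $\pi_w$.

*Proof.* Suppose that $(u,a',b')$ is such a tuple. As $\mathrm{Bad}(a')$ fails, every cell $a\le a'$ with base $u$ satisfies Just. Its configuration is therefore a start configuration, or follows in one step from that of a smaller cell with the same base. By induction on $a$, all these configurations are reachable from start configurations.

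The configuration of $a'$ is halting. So its first counter $u-b_1'-1$ equals $\pi_{w'}$ for some $w'\in L$. This prime is divisible by $\pi_w$, and hence $w'=w$.

Conversely, let $w\in L$, and let $\gamma_1,\dots,\gamma_r$ be the halting computation with $x=\pi_w$. For $\gamma_i=(c_0,\dots,c_k)$, put

$$\eta_j=2^{\,2j+2-M(c_j+1)},\qquad\rho=\tfrac12+\sum_{j=0}^k\eta_j,\qquad J_i=\big(\rho,\ \rho+\min_j\eta_j\big).$$

The $\eta_j$ are distinct powers of two, none larger than $1/8$. Thus $J_i\subseteq(0,1)$, and the $k+2$ leading binary summands of any number in $J_i$ are $1/2$ and the $\eta_j$.

Let $I$ be given by Lemma 6.3. By Kronecker's theorem there are $m$ and $u$ such that

$$y=3^m/2^{Mu+2}\in I,$$

where $u$ is a multiple of $\pi_w$ and exceeds all entries of $\gamma_1,\dots,\gamma_r$.

If $a$ is a cell with base $u$, its power $3^{m'}$ lies between $2^{Ma+2}$ and $2^{Ma+2}+2^{Mu+2}$. So $m'-m$ is a hit of $y$, with $s=a-u$. Larger cells give larger hits.

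In the other direction, for $i\le r$ the $i$-th hit $v$ of $y$ satisfies

$$3^{m+v}=2^{M(u+s)+2}+\theta\cdot2^{Mu+2},\qquad s\ge1,\quad\theta\in J_i.$$

The $k+3$ leading ones of this power are at the places $M(u+s)+2$, $Mu+1$ and $M(u-c_j-1)+2j+4$. So $u+s$ is a cell with base $u$ and configuration $\gamma_i$.

It follows that the first $r$ cells with base $u$ carry $\gamma_1,\dots,\gamma_r$, in this order. All of them satisfy Just, so the last one gives a tuple of $T$. In that tuple $u\equiv0$ and $b_1'=u-\pi_w-1\equiv-1$ modulo $\pi_w$. ∎

It remains to impose the two congruences. The variables $u$ and $b_1'$ are $z_1$ and $z_7$. Let $S_0$ consist of the other variables of $T$. The tuples satisfying the congruences have their positions at the ones of

$$\lambda(1,M\pi_w)\cdot\lambda\big(M(\pi_w-1)+7,\ M\pi_w\big)\cdot[X_{S_0}].$$

In view of (1), we take

$$\xi_w=\mu\big(2,\ 2^{M\pi_w}-1\big),\qquad\zeta_w=\mu\big(2^{M(\pi_w-1)+7},\ 2^{M\pi_w}-1\big),$$

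$$E(\xi,\zeta)=[T]\wedge\Big((\kappa_2\wedge\xi)\cdot(\kappa_2\wedge\zeta)\cdot[X_{S_0}]\Big),$$

where $[T]$, $[X_{S_0}]$ and $\kappa_2$ stand for fixed expressions with these values. The numerators and denominators of $\xi_w$ and $\zeta_w$ are elementary in $\langle w\rangle$. By Lemma 6.4, $E(\xi_w,\zeta_w)\ne0$ exactly when $w\in L$. Taking $L$ nonrecursive gives the last assertion of the theorem. ∎
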